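# How much of the infinite-fold capacity enhancement survives noisy entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a lossy thermal-noise bosonic channel, perfect pre-shared entanglement multiplies the capacity by a factor of order $\log(1/N_S)$ as the photon number per mode $N_S$ tends to zero. We ask what fraction of this assisted capacity remains when the resource is a supply of copies of a fixed finite-dimensional mixed state, with no side channel for distilling it. Allowing arbitrary encoders and receivers, we prove that as $N_S\to0$ the fraction lies between the supply's superdense-coding gain over a *noiseless* qubit channel and the Rényi version of that gain. Neither bound depends on the channel's loss or noise. We show that the fraction equals the dense-coding gain, and evaluate it, for dephased Bell pairs at every consumption rate and for lossy Bell pairs at every finite rate. We do the same for an open set of states, containing all Bell-diagonal pairs of fidelity at least $0.934$, at rates up to that of the ideal scheme. Unlimited pairs with phase-flip probability $p$ give the fraction $(1-2p)^2$. Pairs with exactly 50% loss are useless for dense coding, yet at any finite rate their enhancement diverges as $\sqrt{\log(1/N_S)}$. The exact fractions also fix the constant in the $\sqrt m\log m$ law of covert communications under a relative-entropy constraint.

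---

*Introduction*—Let Alice reach Bob through the channel $\hat a_{\rm out}=\sqrt\eta\,\hat a_{\rm in}+\sqrt{1-\eta}\,\hat a_E$, where $0<\eta<1$ and the environment is thermal with mean photon number $N_B>0$. Write

$$N_0=(1-\eta)N_B,\qquad s=\frac{\eta}{1+N_0},\qquad g(x)=(1+x)\log(1+x)-x\log x ,$$

with logarithms to base 2. As $N_S\to0$, the unassisted capacity is $C=\Theta(N_S)$, while the entanglement-assisted capacity is [1–3]

$$C_E=(1+o(1))\,s\,g(N_S). \tag{1}$$

Guha, Zhuang and Bash [1] gave a structured receiver with the resulting $\log(1/N_S)$ advantage, and observed that the advantage breaks the square-root law of covert communications. Later work improved the receiver [4,5] and found the covert capacity [6].

The scheme of [1] assumes that a fault-tolerant network delivers the entanglement. Stored entanglement is noisy, however, and distilling it uses the very communication that is scarce here. Particular schemes with imperfect two-mode squeezed states have been analyzed [3,7]. Ref. [7] reports that storage noise erases the logarithmic gain of its scheme, and leaves the converse open. For general mixed states and channels there are capacity formulas in the form of optimizations [8], and results on which states help at all [9]. Horodecki *et al.* [10] solved the noiseless channel (see also [11]) and asked what happens on a noisy one.

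We show that in the regime of (1), the noisy-channel problem is governed by the noiseless one. The reason can be seen with one photon. Suppose its position among many modes holds a register that shares a state $\omega$ with Bob's memory, whose marginal is $\sigma$. The thermal photons act as decoys described by $\mathbb 1\otimes\sigma$. The mean log-likelihood ratio of signal to decoy is then the coherent information of $\omega$, which is also what $\omega$ adds in superdense coding. The main work is a converse that covers all multiphoton encodings.

*Transmitter and receiver design*—Alice and Bob share copies of a finite-dimensional state $\rho_{AI}$ that does not depend on $N_S$. The ideal scheme uses $g(N_S)$ ebits per mode, so we measure consumption in that unit. A code of *consumption rate* $R\in(0,\infty]$ uses $m$ modes and $n\le R\,m\,g(N_S)$ copies. For each message, Alice applies an arbitrary channel from $A^n$ to the modes, with at most $mN_S$ photons on average over messages. Bob makes an arbitrary measurement on the received modes and $I^n$. Shared randomness is free. Let $C_\rho$ be the capacity in bits per mode.

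Our transmitter uses frames of $L=\lceil1/N_S\rceil$ modes. In each frame Alice does the following:

1. She maps her halves of some copies into an $L$-dimensional register $S$.
2. She applies one of the $L^2$ Weyl operators, as in dense coding.
3. She writes $S$ into the position of a single photon.

Bob heterodynes every mode, so all joint detection takes place in his memory. The signal resembles that of Lloyd's quantum illumination [12], and the heterodyne front end follows [5].

*Capacity with noisy entanglement*—Let $\sigma=\rho_I^{\otimes n}$, restricted to its support. For a channel $\Lambda$ from $A^n$ to a finite-dimensional register $S$, put $\omega=(\Lambda\otimes{\rm id})(\rho^{\otimes n})$ and

$$K_0(\omega)=H(\sigma)-H(\omega),\qquad K_\gamma(\omega)=\frac1\gamma\log\big\|\sigma^{-\gamma/2}\omega\,\sigma^{-\gamma/2}\big\|_{1/(1-\gamma)}\quad(0<\gamma\le\tfrac12). \tag{2}$$

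Here $K_0$ is the coherent information. The quantity $K_\gamma$ is the sandwiched Rényi divergence of order $1/(1-\gamma)$ of $\omega$ from $\mathbb 1_S\otimes\sigma$, and is nondecreasing in $\gamma$ [13]. Define

$$F_\gamma(u,\ell)=\lim_{t\to\infty}\frac1t\sup\{K_\gamma(\omega):\ n\le tu,\ \log\dim S\le t\ell\},\qquad \Gamma_\gamma(R)=F_\gamma(R,1). \tag{3}$$

Since $K_\gamma$ is additive on tensor products, the limit exists and equals the supremum over $t$. The function $F_\gamma$ is therefore homogeneous, nondecreasing and concave. By [10], a noiseless qubit assisted by $R$ copies of $\rho$ carries $1+\Gamma_0(R)$ bits. We call $\Gamma_0$ the *dense-coding gain*.

**Theorem 1.** *Let $c=1+\max\{2,\sqrt{1+1/N_0}\}$. For every finite-dimensional $\rho$, every $R\in(0,\infty]$, every $N_S>0$ and every $0<\gamma\le\frac12$,*

$$C_\rho\le s\Big[\Gamma_\gamma(R)\,g(N_S)+\frac{N_S\log c}{\gamma}\Big]. \tag{4}$$

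*Moreover,*

$$\Gamma_0(R)\le\liminf_{N_S\to0}\frac{C_\rho}{C_E}\le\limsup_{N_S\to0}\frac{C_\rho}{C_E}\le\lim_{\gamma\downarrow0}\Gamma_\gamma(R). \tag{5}$$

Thus every state that helps dense coding gives the full logarithmic scaling, even over an entanglement-breaking channel.

In the other direction, suppose that $\rho$ has a positive partial transpose (PPT). Then so does every $\omega$, so $\omega\le\mathbb 1\otimes\sigma$ [14] and $\Gamma_{1/2}=0$. Hence $C_\rho\le2sN_S\log c$. Unlimited PPT entanglement, of any finite dimension, gives only a bounded enhancement.

The next theorem gives exact limits. A state $\rho_{AI}$ is *extendible* if some $\rho_{AII'}$, invariant under exchange of $I$ and $I'$, has marginal $\rho_{AI}$. Let $E$ purify $\rho$, let $\mathbb F$ swap two copies of a system, and set

$$W_\rho={\rm Tr}_{II'}\big[\mathbb F\,(\sqrt\rho\otimes\sqrt\rho)\big].$$

Write $h$ for the binary entropy, $h^{-1}$ for its inverse with values in $[0,\frac12]$, and $p*q=p(1-q)+q(1-p)$.

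**Theorem 2.** *In each case below, the limit $f=\lim_{N_S\to0}C_\rho/C_E$ exists and equals $\Gamma_0(R)$.*

*(a) Dephasing. For Bell pairs with phase-flip probability $p\le\frac12$,*

$$f=\begin{cases}R\,[1-h(p)],&R\le1,\\ R\,\big[1-h\big(p*h^{-1}(1-1/R)\big)\big],&1\le R<\infty,\\ (1-2p)^2,&R=\infty.\end{cases}$$

*(b) Loss. For Bell pairs in which Bob's qubit is erased with probability $e$, and for $R<\infty$,*

$$f=\min\{R,1\}\max\{1-2e,0\}.$$

*At $e=\frac12$ the enhancement is $C_\rho/C=\Theta\big(\sqrt{\log(1/N_S)}\big)$.*

*(c) General weak noise. If $W_\rho\ge0$ or $\rho_{AE}$ is extendible, and if $R\,H(\rho_A)\le1$ with $R<\infty$, then*

$$f=R\,[H(\rho_I)-H(\rho_{AI})].$$

*(d) Extendible states. If $\rho_{AI}$ is extendible and $R<\infty$, then $f=0$ and $C_\rho/C=O\big(\sqrt{\log(1/N_S)}\big)$.*

Case (c) contains all degradable states and a neighborhood of every pure state with $\rho_A>0$. It also contains every Bell-diagonal pair of fidelity at least $(2+\sqrt3)/4$. For example, depolarized pairs of fidelity $0.95$ give $f\approx0.63$ at $R=1$. In case (a), arbitrarily weak entanglement keeps the logarithm. In case (b), the critical state has no dense-coding gain but still gives an unbounded enhancement.

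All proofs are in the Supplementary Information.

*Covert communications*—Let Willie receive the other output of the beamsplitter. When Alice is silent, his modes are thermal with $N_W=\eta N_B$ photons. We require the relative entropy of his $m$-mode state from the silent one to be at most $\delta$ nats. This keeps his error probability at least $\frac12-\sqrt{\delta/8}$. Put

$$N_m=\frac{1}{1-\eta}\sqrt{\frac{2\delta N_W(1+N_W)}{m}} .$$

With perfect entanglement the covert throughput is asymptotically $\frac s2\,mN_m\log m$ bits [6].

**Corollary 3.** *Let Alice and Bob share a secret key and $R\,m\,g(N_m)$ copies of $\rho$. For every finite-dimensional $\rho$, the fraction $\Gamma_0(R)$ of this throughput is achievable with vanishing error. In each case of Theorem 2, no larger fraction is achievable.*

So noisy pairs can break the square-root law without being distilled.

*Practical considerations and discussion*—These results are consistent with the fragility found in [7]. A source that is dimmed along with $N_S$ is eventually swamped by fixed storage noise. Our transmitter keeps the stored pairs fixed, and lowers the brightness by packing more of them into each photon. The received light needs only heterodyne detection.

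The gain of this transmitter is asymptotic. Our rate guarantee becomes positive only when each photon carries more than about $\log(1/s)$ bits of coherent information. We also give no efficient circuit for the measurement on Bob's memory.

We have not proved that the two ends of (5) agree for every state. That would be an exponential strong converse for noisy dense coding. In particular, depolarized pairs with $R>1$ and lossy pairs with $R=\infty$ are not covered by Theorem 2.

---

# Supplementary Information

Let $\mathcal G$ be the quantum-limited amplifier of gain $G=1+N_0$, acting on every mode. Let $\tau$ be the product thermal state with $N_0$ photons per mode. A phase-insensitive Gaussian channel is fixed by its gain and its vacuum output. Our channel $\mathcal N$ therefore has two factorizations:

- pure loss of transmissivity $s$, followed by $\mathcal G$;
- $\mathcal G$, followed by mixing with $\tau$ on a beamsplitter of transmissivity $s$.

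## Appendix A: Rate achieved by the single-photon transmitter

Send one photon in the wave packet $v\in\mathbb C^L$, and use the first factorization. The photon survives the loss with probability $s$. The amplifier only rescales the heterodyne outcome $y$. Before rescaling, $y$ has density $|\langle y|v\rangle|^2e^{-|y|^2}/\pi^L$ if the photon survives, and $e^{-|y|^2}/\pi^L$ otherwise. So the direction $u=y/|y|$ has density $sL|\langle u|v\rangle|^2+1-s$ with respect to the uniform probability measure $du$.

By linearity, if Alice applies the Weyl operator $U_x$ to $\omega$, Bob's unnormalized memory state is

$$sL\langle u|U_x\omega U_x^\dagger|u\rangle+(1-s)\sigma .$$

Its average over uniform $x$ is $\sigma$. Put $\omega_u=L\langle u|\omega|u\rangle$, and write $D(X\|\sigma)={\rm Tr}\,X(\log X-\log\sigma)$ for any $X\ge0$. By unitary invariance of $du$, the Holevo information of a frame is

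$$\chi=\int D\big(s\omega_u+(1-s)\sigma\,\big\|\,\sigma\big)\,du\ \ge\ s\int D(\omega_u\|\sigma)\,du-h(s).$$

The inequality uses ${\rm Tr}(X+Y)\log(X+Y)\ge{\rm Tr}X\log X+{\rm Tr}Y\log Y$.

The last integral is the average, over a uniformly random basis of $S$, of $\log L+H(\sigma)-H(\omega')$, where $\omega'$ is $\omega$ dephased in that basis. Dephasing is a mixture of $L$ unitaries, so $H(\omega')\le H(\omega)+\log L$. Hence

$$\chi\ge sK_0(\omega)-h(s). \tag{A1}$$

Quantizing $u$ changes $\chi$ arbitrarily little. The Holevo–Schumacher–Westmoreland theorem then achieves any rate below $\chi/L$.

Let $\ell=\log(1/N_S)$. A frame holds any register with $\log\dim S\le\ell$. It may use $\lfloor R\ell\rfloor$ copies, because $Lg(N_S)\ge\ell$. By (3) we can arrange $K_0(\omega)=(\Gamma_0(R)-o(1))\ell$. Together with (1), this proves the first inequality of (5).

## Appendix B: Proof of the converse

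### 1. Removing the loss

Let $X_x$ be the state of the input modes and $I^n$, where $x$ comprises the message and the shared randomness. Define

$$\mathcal D=\mathbb E_x\,D\big(\mathcal G(X_x)\,\big\|\,\tau\otimes\sigma\big).$$

For a finite-energy state $Y_{BI}$ with $Y_I=\sigma$,

$$D(Y\|\tau\otimes\sigma)=-H(B|I)_Y+m\log G+\langle\hat N\rangle_Y\log(1+1/N_0), \tag{B1}$$

where $\hat N$ is the total photon number.

We use the conditional entropy power inequality in its linear form [15]. It states that if $B$ is mixed at transmissivity $s$ with an independent state $\tau$, the output has conditional entropy at least $sH(B|I)+(1-s)H(\tau)$. Mean photon numbers combine with the same weights, and (B1) vanishes at $Y=\tau\otimes\sigma$. So this mixing multiplies (B1) by at most $s$.

By the second factorization, Fano's inequality and the Holevo bound, a code with $M$ messages and error probability $P_e$ satisfies

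$$(1-P_e)\log M-1\le\mathbb E_x\,D\big(\mathcal N(X_x)\,\big\|\,\tau\otimes\sigma\big)\le s\,\mathcal D. \tag{B2}$$

### 2. The amplifier acting on $k$ photons

Identify the $k$-photon space with the symmetric subspace of $(\mathbb C^m)^{\otimes k}$. For an operator $X$ on this space and $I^n$, let $X^{(j)}$ be the result of tracing out $k-j$ photons. Write

$$\|Y\|_{\gamma,\nu}=\|\nu^{-\gamma/2}Y\nu^{-\gamma/2}\|_{1/(1-\gamma)} .$$

The following lemma says that the amplifier output is controlled by the best subset of the input photons, at a bounded cost per photon.

**Lemma 4.** *For $0<\gamma\le\frac12$ and every such $X$,*

$$\|\mathcal G(X)\|_{\gamma,\tau\otimes\sigma}\le c^k\max_{0\le j\le k}\|X^{(j)}\|_{\gamma,\mathbb 1\otimes\sigma}.$$

The proof expands and then interpolates, a strategy used for multipartite convex splitting in [16].

*Proof.* Let $\mathcal A(Y)=\sum_i\hat a_iY\hat a_i^\dagger$. On $k$-photon operators, $\mathcal A$ is $k$ times the trace over one photon. Thus $e^{\mathcal A}X=\sum_j\binom kjX^{(j)}$. Let $\Phi_j$ be the restriction of $\mathcal G\circ e^{-\mathcal A}$ to $j$-photon operators. Then

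$$\mathcal G(X)=\sum_{j=0}^k\binom kj\Phi_j(X^{(j)}). \tag{B3}$$

We bound $\Phi_j$ at two endpoints. First, $\Phi_j$ is a signed sum of channels with total weight $\sum_i\binom ji$. Hence

$$\|(\Phi_j\otimes{\rm id})(Y)\|_1\le2^j\|Y\|_1 . \tag{B4}$$

Second, put $q=N_0/G$ and $\langle X,Y\rangle_\tau={\rm Tr}\,X^\dagger\tau^{-1/2}Y\tau^{-1/2}$. Let $\tau_u$ be the amplifier's output on the coherent state of amplitude $u\in\mathbb C^m$:

$$\tau_u=e^{-|u|^2}\,e^{u\cdot\hat a^\dagger/\sqrt G}\;\tau\;e^{\bar u\cdot\hat a/\sqrt G}.$$

Since $\tau^{-1/4}\hat a^\dagger\tau^{1/4}=q^{-1/4}\hat a^\dagger$, the operator $\tau^{-1/4}\tau_u\tau^{-1/4}$ equals $e^{|u|^2/\sqrt q}$ times $\tau^{1/2}$ displaced by $uq^{-1/4}/[\sqrt G(1-\sqrt q)]$. Two such displaced operators have Hilbert–Schmidt overlap $e^{-|u-v|^2/\sqrt q}$. Therefore

$$\langle\tau_u,\tau_v\rangle_\tau=\exp\big(2\,{\rm Re}\langle u|v\rangle/\sqrt q\big).$$

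Put $Y_j(u)=(uu^\dagger)^{\otimes j}$. Averaging $\tau_u$ over the global phase of $u$ gives the Taylor series $\sum_j\Phi_j(Y_j(u))/j!$. The same average of the overlap is $\sum_jq^{-j}|\langle u|v\rangle|^{2j}/(j!)^2$. Comparing coefficients gives

$$\big\langle\Phi_j(Y_j(u)),\Phi_j(Y_j(v))\big\rangle_\tau=q^{-j}\,{\rm Tr}\,Y_j(u)Y_j(v).$$

The operators $Y_j(u)$ span all $j$-photon operators. So $Y\mapsto\tau^{-1/4}\Phi_j(Y)\tau^{-1/4}$ is $q^{-j/2}$ times a Hilbert–Schmidt isometry. This remains true after tensoring with the identity on $I^n$.

Now apply Stein interpolation to the family $Y\mapsto\tau^{-z/4}(\Phi_j\otimes{\rm id})(Y)\,\tau^{-z/4}$. On ${\rm Re}\,z=0$ its $1\to1$ norm is at most $2^j$. On ${\rm Re}\,z=1$ its $2\to2$ norm is $q^{-j/2}$. At $z=2\gamma$, its norm on the Schatten class of index $1/(1-\gamma)$ is therefore at most $(c-1)^j$. To stay in finite dimensions, first cut off the output photon number, which commutes with $\tau$, and then remove the cutoff.

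Powers of $\sigma$ commute with this map, so

$$\|\Phi_j(X^{(j)})\|_{\gamma,\tau\otimes\sigma}\le(c-1)^j\|X^{(j)}\|_{\gamma,\mathbb 1\otimes\sigma}.$$

Summing in (B3) proves the lemma. ∎

### 3. Arbitrary inputs

Fix one input $X=X_x$, with mean photon number $\kappa$. Let $X_k$ be its $k$-photon diagonal block, $p_k={\rm Tr}X_k$, and $\bar X=\sum_kX_k$. Since $p$ has mean $\kappa$, we have $H(p)\le g(\kappa)$.

The state $\mathcal G(\bar X)$ is the global phase average of $\mathcal G(X)$, and $\tau\otimes\sigma$ is phase invariant. Hence

$$D(\mathcal G X\|\tau\otimes\sigma)=D(\mathcal GX\|\mathcal G\bar X)+D(\mathcal G\bar X\|\tau\otimes\sigma).$$

The first term is at most $D(X\|\bar X)=H(\bar X)-H(X)\le H(p)$. By convexity, and because the Rényi divergence dominates the relative entropy, the second is at most

$$\frac1\gamma\sum_kp_k\log\frac{\|\mathcal G(X_k)\|_{\gamma,\tau\otimes\sigma}}{p_k}.$$

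Each $X_k^{(j)}$ arises from $\rho^{\otimes n}$ by a trace-nonincreasing operation of Alice. Its register has dimension at most $\binom{m+k}{k}\le2^{mg(k/m)}$. Completing the operation to a channel can only increase the norm. Therefore

$$\frac1\gamma\log\|X_k^{(j)}\|_{\gamma,\mathbb 1\otimes\sigma}\le F_\gamma\big(n,mg(k/m)\big).$$

Apply Lemma 4, and average over $k$ and $x$ using the concavity of $F_\gamma$ and $g$. We obtain

$$\mathcal D\le F_\gamma\big(n,mg(N_S)\big)+\frac{mN_S\log c}{\gamma}+\Big(1+\frac1\gamma\Big)g(mN_S). \tag{B5}$$

The first term is at most $mg(N_S)\Gamma_\gamma(R)$, and the last is $O(\log m)$. With (B2) this gives (4). Letting $N_S\to0$ and then $\gamma\to0$ completes the proof of Theorem 1. ∎

## Appendix C: Rényi bounds on the dense-coding gain

### 1. Extendible states

Exponential strong converses for antidegradable channels, and then for all channels, were proved in [17,18]. We need a version for states with a Gaussian tail. The proof below borrows from [18] the idea of reaching a tensor-power projector through operators of small nonlocal weight.

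**Lemma 5.** *If $\rho_{AI}$ is extendible, $d=\dim I$ and $0<\gamma\le1/17$, then $K_\gamma(\omega)\le10d^2\gamma n$ for every $n$ and $\Lambda$.*

*Proof.* The canonical purification of $\rho_{AII'}$ is invariant under the swap $\mathbb F$ of two $d^2$-dimensional systems, one containing $I$ and one containing $I'$. Take $n$ copies, apply a Stinespring isometry of $\Lambda$, and call the resulting vector $\Psi$.

*Step 1.* Let $0\le T\le\mathbb 1$ act on $SI^n$, with ${\rm Tr}_ST\le e^{-y}\mathbb 1$ for some $y>0$. Let $T'$ be its copy on $SI'^n$. The blocks $T_{ab}$ and $T'_{bc}$, indexed by a basis of $S$, commute. So for unit vectors $\phi,\xi$,

$$|\langle\phi|TT'|\xi\rangle|=\Big|\sum_{a,b,c}\langle T'_{cb}\phi_a|T_{ab}\xi_c\rangle\Big|\le\|{\rm Tr}_ST^2\|\le e^{-y}$$

by Cauchy–Schwarz. The same bound holds for $\|T(U\otimes U')T'\|$ when $U$ and $U'$ are unitaries on the unprimed and primed systems, since $T(U\otimes U')T'=U'TT'U$.

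Let $P_\pm=(\mathbb 1\pm\mathbb F)/2$ and consider the polynomial

$$w(z)=\langle\Psi|T(P_++zP_-)^{\otimes n}T|\Psi\rangle=\Big\langle\Psi\Big|T\Big(\frac{1-z}2+\frac{1+z}2\,\mathbb F\Big)^{\otimes n}T'\Big|\Psi\Big\rangle .$$

The first form gives $|w|\le1$ on the unit circle and $w(0)\ge\langle\Psi|T|\Psi\rangle^2$. In the second form, expand $\mathbb F=d^{-2}\sum U\otimes U^\dagger$ over the $d^4$ Weyl operators. This gives

$$|w(-e^{i\varphi})|\le e^{-y}\big(1+d^2|\varphi|/2\big)^n .$$

Since $\ln|w|$ is subharmonic,

$$\ln w(0)\le\frac1{2\pi}\int_{-\pi}^{\pi}\min\{0,\,-y+nd^2|\varphi|/2\}\,d\varphi .$$

The right side equals $-y^2/(\pi nd^2)$ if $y\le\pi nd^2/2$, and is at most $-y/2$ otherwise. Thus

$$\langle\Psi|T|\Psi\rangle\le e^{-y^2/(2\pi nd^2)}+e^{-y/4}. \tag{C1}$$

*Step 2.* Let $P$ be a projector on $SI^n$ with ${\rm Tr}\,P(\mathbb 1\otimes\sigma)\le e^{-t}$, where $t>0$. Let $Q$ project onto the eigenvalues of ${\rm Tr}_SP$ above $e^{-t/2}$. Then ${\rm Tr}\,Q\sigma\le e^{-t/2}$. Apply (C1) to $T=(\mathbb 1-Q)P(\mathbb 1-Q)$ with $y=t/2$. Since $\|P\Psi\|\le\|P(\mathbb 1-Q)\Psi\|+\|Q\Psi\|$, we get

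$${\rm Tr}\,P\omega\le2e^{-t^2/(8\pi nd^2)}+4e^{-t/8}. \tag{C2}$$

*Step 3.* Let $\bar\omega$ be $\omega$ pinched by the eigenspaces of $\sigma$, so that $\omega\le(n+1)^d\bar\omega$. Let $\zeta$ be the natural logarithm of the ratio of the commuting operators $\bar\omega$ and $\mathbb 1\otimes\sigma$, distributed according to $\bar\omega$. Then (C2) bounds $\Pr(\zeta>t)$. For $\theta=\gamma/(1-\gamma)\le1/16$,

$$\mathbb E\,e^{\theta\zeta}\le1+\int_0^\infty\theta e^{\theta t}\Pr(\zeta>t)\,dt\le O(\sqrt n)\,e^{2\pi d^2\theta^2n}.$$

Since $K_\gamma(\bar\omega)=\theta^{-1}\log\mathbb E\,e^{\theta\zeta}$, this gives $K_\gamma(\omega)\le10d^2\gamma n+O(\log n)$. Applying the bound to tensor powers of $\omega$ removes the last term. ∎

### 2. Passing to the environment

Dilate $\Lambda$ to an isometry $A^n\to SZ$. Let $\omega_{ZE}$ be the resulting state of $ZE^n$. Define $K_\gamma(\omega_{ZE})$ as in (2), with $\nu=\rho_E^{\otimes n}$ in place of $\sigma$.

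**Lemma 6.** *If $W_\rho\ge0$, then $K_{1/2}(\omega_{ZE})\le0$.*

*Proof.* Take the spectral decomposition $\rho=\sum_jp_j|\psi_j\rangle\langle\psi_j|$, and put $T_{jk}={\rm Tr}_I|\psi_j\rangle\langle\psi_k|$. Then

$$\rho_E^{-1/4}\rho_{AE}\,\rho_E^{-1/4}=\sum_{jk}(p_jp_k)^{1/4}\,T_{jk}\otimes|j\rangle\langle k|,\qquad W_\rho=\sum_{jk}\sqrt{p_jp_k}\;T_{jk}\otimes T_{kj}.$$

With $\Lambda^c$ the channel from $A^n$ to $Z$, it follows that

$$2^{K_{1/2}(\omega_{ZE})}={\rm Tr}\big[\mathbb F\,(\Lambda^c\otimes\Lambda^c)(W_\rho^{\otimes n})\big].$$

The operator $W_\rho$ has trace one. If it is positive, the right side is the expectation of a swap in a state, and is at most one. ∎

**Lemma 7.** *If $W_\rho\ge0$ or $\rho_{AE}$ is extendible, then for every finite $R$,*

$$\lim_{\gamma\downarrow0}\Gamma_\gamma(R)\le R\,[H(\rho_I)-H(\rho_{AI})].$$

*Proof.* Let $\psi_{AIE}$ purify $\rho$. View the encoded vector as a matrix $\Psi$ with rows $SI^n$ and columns $ZE^n$, in eigenbases of $\sigma$ and $\nu$. For $\gamma\le\frac14$, put $r=2/(1-\gamma)$ and $r'=2/(1-2\gamma)$. Then

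$$K_\gamma(\omega)=\tfrac2\gamma\log\|\sigma^{-\gamma/2}\Psi\|_r,\qquad K_{2\gamma}(\omega_{ZE})=\tfrac1\gamma\log\|\Psi\nu^{-\gamma}\|_{r'} .$$

Split $\Psi$ into blocks $\Psi_{ab}$ according to the eigenvalues $a$ of $\sigma$ and $b$ of $\nu$. There are polynomially many blocks. Hölder's inequality gives

$$a^{-\gamma/2}\|\Psi_{ab}\|_r\le\Big[(b/a)^\gamma\|\Psi_{ab}\|_2\Big]^{1/2}\Big[b^{-\gamma}\|\Psi_{ab}\|_{r'}\Big]^{1/2}.$$

The first bracket is at most $\|(\rho_I^{-\gamma}\otimes\rho_E^\gamma)\psi\|^n$. The second is at most $\|\Psi\nu^{-\gamma}\|_{r'}$. Summing over blocks,

$$K_\gamma(\omega)\le K_{2\gamma}(\omega_{ZE})+\frac n\gamma\log\big\|(\rho_I^{-\gamma}\otimes\rho_E^\gamma)\psi\big\|+O(\log n).$$

For small $\gamma$, the first term is at most $O(\gamma n)$, by Lemma 6 or by Lemma 5 applied to $\rho_{AE}$. As $\gamma\to0$, the coefficient of $n$ in the second term tends to $H(\rho_I)-H(\rho_E)$. Finally, $H(\rho_E)=H(\rho_{AI})$. ∎

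## Appendix D: Evaluation of the capacity fraction

In each case of Theorem 2, let $f$ denote the claimed value. We show that $\Gamma_0(R)\ge f$, and that for every $\epsilon>0$,

$$\mathcal D\le(f+\epsilon)\,mg(N_S)+O(mN_S+1), \tag{D1}$$

with a constant independent of $m$, $N_S$ and the code. By (B2) and (5), these two facts give $\lim C_\rho/C_E=\Gamma_0(R)=f$.

We use $g(x)\le x+1$ in (B5). Two special cases will be needed. For perfect Bell pairs, $\omega\le\min\{\dim S,2^n\}\,\mathbb 1\otimes\sigma$, so

$$\mathcal D\le\min\{n,mg(N_S)\}+O(mN_S+1). \tag{D2}$$

For PPT states, $\mathcal D=O(mN_S+1)$.

### 1. Extendible states

Lemma 5 gives $\Gamma_\gamma(R)\le10d^2\gamma R$, so (B5) gives (D1) with $f=0$. Taking $\gamma=[\log(1/N_S)]^{-1/2}$ in (4) gives $C_\rho=O\big(N_S\sqrt{\log(1/N_S)}\big)$. This proves (d).

### 2. General weak noise

Lemma 7 and (B5) give (D1). If $RH(\rho_A)<1$, Alice can Schumacher-compress her halves of $\lfloor R\ell\rfloor$ copies into $\ell$ qubits. This changes the coherent information by $o(\ell)$, so $\Gamma_0(R)\ge f$. The endpoint follows from the continuity of the concave function $\Gamma_0$. This proves (c).

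We now check the examples. If $\rho$ is degradable, Bob can produce a second copy of $E$, so $\rho_{AE}$ is extendible. If $\rho$ is pure, then $W_\rho=\rho_A\otimes\rho_A$, and $W_\rho$ is continuous in $\rho$.

For Bell-diagonal weights $p_j$, indexed by $\mathbb Z_2^2$ with Pauli matrices $P_j$,

$$W_\rho=\frac14\Big(\mathbb 1+\sum_{a\ne0}w_aP_a\otimes P_a\Big),\qquad w_a=\sum_j\sqrt{p_jp_{j+a}} .$$

Its least eigenvalue is $\frac14\big[2-(\sum_j\sqrt{p_j})^2\big]$. Since $\sum_j\sqrt{p_j}\le\sqrt{p_0}+\sqrt{3(1-p_0)}$, this is nonnegative for $p_0\ge(2+\sqrt3)/4$.

### 3. Loss

Keeping $\min\{n,\lfloor\ell\rfloor\}$ halves unprocessed shows $\Gamma_0\ge f$ for $e<\frac12$. For $e\ge\frac12$ the state is extendible, and (d) applies.

For the converse at $e<\frac12$, fix the encoders and regard $\mathcal D$ as a function of $e$. Let $T$ be the set of unerased qubits. By (B1), $\mathcal D(e)$ is a constant plus the expectation of $|T|-H(BI_T)$. This set function is supermodular, by strong subadditivity. The second derivative of its expectation in $e$ is a sum of averaged mixed second differences, so $\mathcal D(e)$ is convex. Hence

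$$\mathcal D(e)\le(1-2e)\,\mathcal D(0)+2e\,\mathcal D(\tfrac12).$$

Now (D2) and the extendible case give (D1).

At $e=\frac12$, put $n=\lfloor\min\{R,1\}\log(1/N_S)\rfloor$ unprocessed halves in each photon. Bob knows $T$, so the Holevo information is the average of its values given $T$. Each value is nonnegative and obeys (A1). Thus

$$\chi\ge\mathbb E\max\{0,\ s(2|T|-n)-1\}=\Omega(\sqrt n)$$

by the central limit theorem. With the upper bound in (d), this proves (b).

### 4. Dephasing

Let $\phi(x)=1-h\big(p*h^{-1}(1-x)\big)$ on $[0,1]$, and $\phi(x)=\phi(1)$ for $x>1$. Let $U$ be a uniform bit, and let $U'$ be $U$ flipped with probability $p$. Mrs. Gerber's lemma [19] states that $\phi$ is concave and that

$$I(U';Y)\le\phi\big(I(U;Y)\big) \tag{D3}$$

for classical side information $Y$. Also $\phi(0)=0$ and $\phi'(0)=(1-2p)^2$. The claimed value is $f=R\,\phi(1/R)$, interpreted as $\phi'(0)$ when $R=\infty$.

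*Quantum side information.* Classical information-combining bounds can fail for quantum $Y$ [20], but (D3) does not. By truncation and continuity we may take $Y$ finite-dimensional. Write its conditional states as $\xi\pm X$.

Every seminorm on $\mathbb R^2$ embeds in $L^1$ [21], so $\|a\xi+bX\|_1=\int|af_0+bf_1|$ for some real functions $f_0,f_1$. The identities $\|\xi\|_1=\|\xi\pm X\|_1=1$ force $|f_1|\le|f_0|$ almost everywhere. After multiplying both functions by the sign of $f_0$, the functions $f_0\pm f_1$ are probability densities.

Frenkel's formula [22] states that, for states $\xi'$ and $\xi$,

$$D(\xi'\|\xi)=\frac1{\ln2}\int_{\mathbb R}\frac{{\rm Tr}\big((1-t)\xi'+t\xi\big)_-}{|t|(1-t)^2}\,dt .$$

So $D(\xi+rX\|\xi)$ depends only on the trace norm on this plane, and equals $D(f_0+rf_1\|f_0)$. Both informations in (D3) are averages of such terms, at $r=\pm1$ and $r=\pm(1-2p)$. Hence (D3) holds for quantum $Y$.

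For $n$ independent uniform bits, the chain rule and data processing give $I(U'^n;Y)\le\sum_iI(U_i';YU^{i-1})$. Applying (D3) and concavity,

$$I(U'^n;Y)\le n\,\phi\big(I(U^n;Y)/n\big).$$

*Converse.* Fix the encoders and regard $\mathcal D$ as a function of $p$. Start from perfect pairs, apply the phase flips $U^n$ to Bob's qubits, and let $Y$ consist of these qubits and the amplifier output. By (B1), on average over messages,

$$I(U^n;Y)=\mathcal D(0)-\mathcal D(\tfrac12),\qquad I(U'^n;Y)=\mathcal D(p)-\mathcal D(\tfrac12).$$

Therefore $\mathcal D(p)\le\mathcal D(\frac12)+n\,\phi(\mathcal D(0)/n)$. The state at $p=\frac12$ is separable, so the first term is $O(mN_S+1)$. The function $n\phi(x/n)$ is nondecreasing in both variables and 1-Lipschitz in $x$. So (D2) gives (D1), including when $R=\infty$.

*Achievability.* For $R\le1$, use unprocessed halves. For $R>1$, put $\beta=h^{-1}(1-1/R)$. There are binary linear codes $\mathcal C$ of length $n$, rate $1/R+o(1)$ and covering radius at most $\beta n$ [23].

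Work in the basis in which phase flips act as bit flips. Alice coherently writes her string as a codeword plus a minimum-weight coset leader $v$. She keeps the codeword as $S$ and discards $v$. If $z$ is the noise string, then $\omega$ is a mixture of the orthonormal states

$$|\mathcal C|^{-1/2}\sum_{a\in\mathcal C}|a\rangle|a+t\rangle,\qquad t=v+z .$$

The mean relative weight of $t$ is at most $p*\beta\le\frac12$. Hence $K_0(\omega)\ge n[1-h(p*\beta)]$, which gives $\Gamma_0(R)\ge R\,\phi(1/R)$. Letting $R\to\infty$ completes the proof of (a). ∎

## Appendix E: Covert throughput

*Converse.* Suppose Alice uses $N$ photons per mode on average. Thermal states maximize entropy at fixed energy, so Willie's relative entropy is at least that of $m$ thermal modes with $N_W+(1-\eta)N$ photons each. This lower bound increases with $N$, and for small $N$ it equals $(1+o(1))\,\delta N^2/N_m^2$ nats. Hence $N\le(1+o(1))N_m$, as in [6]. Since $mg(N_m)\sim\frac12mN_m\log m$, equations (B2) and (D1) give the converse.

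*Achievability.* Use $k=\lfloor m/L\rfloor$ frames of length $L=\lceil(1+\epsilon)/N_m\rceil$. Encrypt each Weyl label with the key. For Willie, each frame then carries one photon at an independent, uniformly random position.

His state is diagonal in the photon counts $j_1,\dots,j_L$ of a frame. Its likelihood ratio to the silent state is $1+x$, where

$$x=\frac{1-\eta}{L\,N_W(1+N_W)}\sum_{i=1}^L(j_i-N_W).$$

In the silent state, $\mathbb Ex=0$, $\mathbb Ex^2=(1-\eta)^2/[LN_W(1+N_W)]$ and $\mathbb E|x|^3=O(L^{-3/2})$. Since $(1+x)\ln(1+x)\le x+x^2/2+|x|^3$, the total relative entropy is at most $(1+o(1))\,\delta/(1+\epsilon)^2$ nats.

By Appendix A, each frame has Holevo information $\chi\ge(s\Gamma_0(R)-o(1))\log L$ within the copy budget. At any fixed error probability, $k$ uses of a classical-quantum channel with $L^2$ equiprobable inputs carry $k\chi-O(\sqrt k\log L)$ bits, with a constant independent of the output dimension [24]. Letting $\epsilon$ and the error probability tend slowly to zero proves Corollary 3. ∎
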